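# Operator Norm Low Rank Approximation Inside a Subspace in Input Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

For $A\in\mathbb R^{n\times d_A}$ and $B\in\mathbb R^{n\times d_B}$ with $d_A\ll n,d_B$, we study the problem

$$\mathrm{OPT}:=\min_{\operatorname{rank}(X)\le k}\|AX-B\|_2 .$$

Gupta, Kacham and Woodruff reach error $\mathrm{OPT}+\epsilon\|B\|_2$ from a sketch with $O(\max(d_A,\mathrm{sr}(B))/\epsilon^4)$ rows. Their algorithm runs in input sparsity time when the stable rank $\mathrm{sr}(B)$ is small. Kacham and Woodruff (2021) reach $(1+\epsilon)\mathrm{OPT}$ for every $B$, with leading term $\tilde O(k\,\mathrm{nnz}(B)/\epsilon)$.

We find the column space of a $(1+\epsilon)$-approximate solution, for every $B$, in time

$$O\big(\mathrm{nnz}(B)+(n+d_B)d_A^2/\sqrt\epsilon+d_A^3d_B\big)+(d_A/\epsilon)^{O(1/\sqrt\epsilon)} .$$

No stable rank or condition number appears, and the constant in front of $\mathrm{nnz}(B)$ is absolute. One further product of $B$ with $k$ vectors gives the right factor.

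We also determine how many rows a sketch $SB$ needs. Fix an integer $m\ge2$ and an approximation factor strictly between $\sec\frac{\pi}{2m+4}$ and $\sec\frac{\pi}{2m+2}$. If the part of $B$ outside the span of $A$ has stable rank at most $\rho\gg d_A$, the answer in the worst case over $k$ is $\Theta(d_A^{1/m}\rho^{1-1/m})$, which is sublinear in the stable rank.

## 1. Introduction

Column subset selection and feature extraction both produce a thin matrix $A$ whose span is meant to explain a much larger matrix $B$. One then has to choose a good rank-$k$ approximation of $B$ within that span:

$$\min_{\operatorname{rank}(X)\le k}\|AX-B\|_2. \tag{1}$$

Since $A$ is thin, the main expense is access to $B$. This raises two questions.

(a) Can a near-optimal subspace be found with $O(\mathrm{nnz}(B))$ work on $B$, whatever its spectrum?

(b) How many linear combinations of the rows of $B$ determine a near-optimal $X$?

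Let $U$ be an orthonormal basis for the span of $A$, and put

$$C=U^TB,\qquad R=B-UC,\qquad \Delta=R^TR .$$

The Frobenius norm solution uses the top eigenvectors of $CC^T$ and ignores the residual $R$. For (1) it loses a factor of up to $\sqrt2$ (Boutsidis et al., 2014). The known sketching algorithm improves on this factor by approximating all of $\Delta$ in operator norm. Such an approximation can require a number of rows proportional to the stable rank $\mathrm{sr}(R)=\|R\|_F^2/\|R\|_2^2$.

Much less information about $\Delta$ is enough. We show that the $d_A\times d_A$ *moments*

$$M_j=C\Delta^jC^T,\qquad j=0,\dots,m,$$

determine a subspace whose approximation factor is arbitrarily close to

$$\alpha_m:=\sec\frac{\pi}{2m+4}\le 1+\frac{2.5}{(m+2)^2}.$$

The first values are $\alpha_0=\sqrt2$, $\alpha_1\approx1.155$ and $\alpha_2\approx1.082$. A moment can be estimated by replacing each factor $\Delta$ with an independent unbiased estimate, even if each estimate is very poor in operator norm. This leads to answers to both questions.

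## 2. Related work

Throughout, $A$ has full column rank and $1\le k<d_A\le d_B$. We abbreviate $c=d_A$ and $\|\cdot\|=\|\cdot\|_2$, and list eigenvalues in decreasing order. Running times count exact arithmetic operations, with the usual cost for an SVD.

For $W\in\mathbb R^{c\times k}$ with orthonormal columns, write $\Pi=I-WW^T$ and $\mathrm{cost}(W)=\|B-UWW^TC\|$. Since $U^TR=0$,

$$\mathrm{cost}(W)^2=\|\Delta+C^T\Pi C\|. \tag{2}$$

If the span of $UW$ contains that of $AX$, then $\mathrm{cost}(W)\le\|AX-B\|$. Hence $\mathrm{OPT}=\min_W\mathrm{cost}(W)$. In particular $\|R\|\le \mathrm{OPT}$ and $\lambda_{k+1}(M_0)\le\mathrm{OPT}^2$.

Sou and Rantzer (2012) gave the first polynomial time algorithm for (1). It rests on the following criterion.

**Lemma 2.1 (Sou and Rantzer).** *If $\theta>\|\Delta\|$, then $\Delta+F^TF\preceq\theta I$ if and only if $F(\theta I-\Delta)^{-1}F^T\preceq I$.*

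Indeed, both conditions say that $\|F(\theta I-\Delta)^{-1/2}\|\le1$.

Theorem 4.3 of Gupta, Kacham and Woodruff (GKW below) combines this criterion with the approximate matrix product of Cohen et al. (2016). With $\kappa=\max(d_A,\mathrm{sr}(B))$, it uses $O(\kappa/\epsilon^4)$ sketch rows and obtains error $\mathrm{OPT}+\epsilon\|B\|$ in time

$$O(\mathrm{nnz}(B)+nd_A^2+d_A^3d_B)+\tilde O(\kappa^2d_B+\kappa^3)\cdot\mathrm{poly}(1/\epsilon). \tag{3}$$

Kacham and Woodruff (2021) use Krylov iteration to obtain $(1+\epsilon)\mathrm{OPT}$ in time

$$\tilde O\Big(\frac{k\,\mathrm{nnz}(B)}{\epsilon}+\frac{k(\mathrm{nnz}(A)+d_A^2)}{\epsilon^{1.5}}+\frac{(n+d_B)k^2}{\epsilon}\Big)+O(d_A^\omega), \tag{4}$$

where the hidden logarithms involve a condition number. For unconstrained low rank approximation, Chenakkod and Dereziński (2026) remove the factor $k$ from the leading term, at the price of an additive error that depends on the Frobenius norm of the tail.

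Our main result is Theorem 4.2. It replaces the additive error of GKW by relative error. For finding the subspace, it removes the stable rank from (3) and the factor $k/\epsilon$ from the leading term of (4). For example, fix $\epsilon$ and let $n=d_B$, $\mathrm{nnz}(B)=n^{3/2}$ and $\mathrm{sr}(B)=\Theta(n)$, with $d_A$ a sufficiently small power of $n$. Then (3) is at least $n^3$ and (4) is at least $kn^{3/2}$, while our bound is $O(n^{3/2})$. Section 5 gives the matching bounds on sketch size.

To cover relative and additive error together, define for $\rho\ge1$

$$\tau_\rho=\max\big(\mathrm{OPT},\ \|R\|_F/\sqrt\rho\big).$$

If $\rho\ge\mathrm{sr}(R)$, then $\tau_\rho=\mathrm{OPT}$. If $\rho=\mathrm{sr}(B)/\epsilon^2$, then $(1+O(\epsilon))\tau_\rho\le\mathrm{OPT}+O(\epsilon)\|B\|$, which is the guarantee of GKW.

Our running time has two limitations. First, it contains an additive term that is exponential in $1/\sqrt\epsilon$, although independent of $n$ and $d_B$. So (3) or (4) can be smaller when $\epsilon$ is very small or $d_A$ is large. Second, writing out the right factor costs either $O(k\,\mathrm{nnz}(B))$ or a term linear in the stable rank.

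Several of our tools have precedents. Kong and Valiant (2018) combine polynomial approximation with products of independent estimates to estimate a scalar, the unexplained variance in regression. They use about $d^{1-\sqrt\epsilon}$ samples in dimension $d$ and prove a corresponding lower bound. Section 5 shows a similar phenomenon for (1). Keeping the largest entries of an iterate and sampling the others is the idea of fast randomized iteration (Lim and Weare, 2017). Our rule for choosing an unknown scale is in the style of Lepski (1991). Klartag and Regev (2011) used spherical harmonics to prove a lower bound for a problem about random subspaces.

## 3. Moments of the Residual

Lemma 2.1 involves the resolvent of $\Delta$. We replace it by a polynomial that lies between two resolvents.

**Lemma 3.1.** *Let $m\ge0$ and $\alpha=\alpha_m$. There is an explicit polynomial $p(x)=\sum_{j=0}^mp_jx^j$ such that*

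1. *$\dfrac1{\alpha^2-x}\le p(x)\le\dfrac1{1-x}$ for $x\in[0,1)$;*
2. *$xp(x)$ is nondecreasing on $[0,1]$;*
3. *$\Lambda:=\sum_j|p_j|$ satisfies $1\le\Lambda\le2^{O(m+1)}$.*

The proof closes this section. Call symmetric matrices $\tilde M_0,\dots,\tilde M_m$ *$(\delta,\tau)$-accurate* if

$$\pm(\tilde M_j-M_j)\preceq\delta\,\tau^{2j}(M_0+\tau^2I)\qquad(0\le j\le m),$$

with the convention $\tau^0=1$. For $\theta>0$ put

$$H_\theta=\sum_jp_j\theta^{-j-1}M_j=\theta^{-1}Cp(\Delta/\theta)C^T,\qquad \tilde H_\theta=\sum_jp_j\theta^{-j-1}\tilde M_j .$$

We would like the top eigenvectors of $H_\theta$ for $\theta\approx\mathrm{OPT}^2$. Our algorithms never learn $\mathrm{OPT}$, so Algorithm 1 takes the smallest scale whose answer also works at all larger scales.

> **Algorithm 1.** ROUND$(\tilde M_0,\dots,\tilde M_m,k,\eta)$
>
> 1. Set $\lambda=\lambda_{k+1}(\tilde M_0)$ and $\Theta=\{\frac\lambda2(1+\eta)^i:i=0,1,\dots\}\cap(0,12\Lambda\lambda/\eta]$.
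> 2. For $\theta\in\Theta$ in increasing order, let $W$ be the top $k$ eigenvectors of $\tilde H_\theta$. Return $W$ if both tests hold:
>    - (i) $\Pi\tilde M_0\Pi\preceq6\Lambda\lambda I$;
>    - (ii) $\Pi\tilde H_{\theta'}\Pi\preceq(1+\eta)I$ for all $\theta'\in\Theta$ with $\theta'\ge\theta$.
> 3. If no $\theta$ passes, return the top $k$ eigenvectors of $\tilde M_0$.

**Lemma 3.2.** *Let $0<\eta\le1/4$ and $\delta=\eta/(240\Lambda^2)$. Suppose the input is $(\delta,\tau)$-accurate for some $\tau\ge\mathrm{OPT}$, which need not be known. Then Algorithm 1 runs in time $\mathrm{poly}(c,m,1/\eta)$ and returns $W$ with*

$$\mathrm{cost}(W)\le(1+2\eta)\,\alpha_m\tau .$$

*Proof.* The time bound holds because $|\Theta|=O(\eta^{-1}\log(\Lambda/\eta))$.

Suppose first that $6\Lambda\lambda\le\eta\tau^2$. Whether $W$ comes from step 2 or step 3, it satisfies $\Pi\tilde M_0\Pi\preceq\eta\tau^2I$. Accuracy gives $(1-\delta)\Pi M_0\Pi\preceq(\eta+\delta)\tau^2I$. By (2), $\mathrm{cost}(W)^2\le(1+2\eta)\tau^2$.

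Now suppose that $\tau^2<6\Lambda\lambda/\eta$. Then $0<\lambda\le(1+\delta)\lambda_{k+1}(M_0)+\delta\tau^2\le2\tau^2$. So $\Theta$ contains a point $\theta\in(\tau^2,(1+\eta)\tau^2]$. On $[0,1]$ we have $1/2\le p\le\Lambda$. Lemma 3.1 therefore gives

$$C(\alpha^2\theta I-\Delta)^{-1}C^T\preceq H_\theta\preceq C(\theta I-\Delta)^{-1}C^T, \tag{5}$$

and, for all $\theta'\ge\theta$,

$$H_{\theta'}\preceq H_\theta,\qquad \tfrac12M_0\preceq\theta'H_{\theta'}\preceq\Lambda M_0. \tag{6}$$

Put $\gamma=2\Lambda\delta=\eta/(120\Lambda)$. For $\theta'\ge\theta$, accuracy and (6) give

$$\pm(\tilde H_{\theta'}-H_{\theta'})\preceq\delta\Lambda(M_0/\theta'+I)\preceq\gamma(H_{\theta'}+I). \tag{7}$$

We claim that the candidate $W$ at $\theta$ passes both tests. Let $\Pi_*$ belong to an optimal solution. By (2), Lemma 2.1 and (5), $\Pi_*H_\theta\Pi_*\preceq I$. Hence $\mu:=\lambda_{k+1}(H_\theta)\le1$. For a unit vector $v$ orthogonal to $W$, (7) gives

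$$(1-\gamma)v^TH_\theta v-\gamma\le v^T\tilde H_\theta v\le\lambda_{k+1}(\tilde H_\theta)\le(1+\gamma)\mu+\gamma ,$$

so $v^TH_\theta v\le\mu+5\gamma$. By (6) and (7), $v^T\tilde H_{\theta'}v\le(1+\gamma)(1+5\gamma)+\gamma\le1+\eta$ for all $\theta'\ge\theta$. This is test (ii).

For test (i), note that $\delta\tau^2\le\gamma\theta\le\lambda/10$. Thus $\lambda_{k+1}(M_0)\le(\lambda+\delta\tau^2)/(1-\delta)\le2\lambda$, and (6) gives $\theta\mu\le2\Lambda\lambda$. It follows that

$$v^TM_0v\le2\theta(\mu+5\gamma)\le5\Lambda\lambda,\qquad v^T\tilde M_0v\le(1+\delta)5\Lambda\lambda+\lambda/10\le6\Lambda\lambda .$$

So the algorithm stops at $\theta$ or earlier. In either case its output satisfies $\Pi\tilde H_\theta\Pi\preceq(1+\eta)I$ by test (ii). By (7) and (5),

$$\Pi C(\alpha^2\theta I-\Delta)^{-1}C^T\Pi\preceq\frac{1+\eta+\gamma}{1-\gamma}I\preceq(1+2\eta)I .$$

Lemma 2.1 with $F=\Pi C/\sqrt{1+2\eta}$ now gives $\mathrm{cost}(W)^2\le(1+2\eta)\alpha^2\theta\le(1+2\eta)^2\alpha^2\tau^2$. ∎

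*Proof of Lemma 3.1.* Let $q=m+2$ and $\beta=\pi/(2q)$, so that $\alpha=1/\cos\beta$. With $T_q$ the Chebyshev polynomial, put $g(x)=T_q(\sqrt x/\alpha)^2$. This is a polynomial of degree $q$ in $x$. It satisfies $g(1)=0$, $g(\alpha^2)=1$ and $0\le g\le1$ on $[0,1]$. Define

$$p(x)=\frac{g(x)}{1-x}+\frac{1-g(x)}{\alpha^2-x}.$$

Both quotients are polynomials of degree $q-1$ and their leading terms cancel, so $\deg p\le m$. Property 1 holds because $p(x)$ is a convex combination of its two bounds.

The absolute values of the coefficients of $T_q$ sum to at most $3^q$, so those of $g$ sum to at most $9^q$. The power series of $1/(1-x)$ and $1/(\alpha^2-x)$ have coefficients in $[0,1]$. Hence $|p_j|\le2\cdot9^q+1$. Also $\Lambda\ge p(1)\ge1/(\alpha^2-1)\ge1$. This proves property 3.

For property 2, write $x=\alpha^2\cos^2\phi$ with $\beta<\phi<\pi/2$, and let $\psi=\phi-\beta$. Then $g=\sin^2(q\psi)$ and $1-x=\alpha^2\sin\psi\,\sin(\phi+\beta)$. Therefore

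$$xp(x)=(1+h)\cot^2\phi,\qquad h=\frac{u\sin^2\beta}{\sin(\phi+\beta)},\qquad u=\frac{\sin^2(q\psi)}{\sin\psi}=\sum_{j=1}^q\sin((2j-1)\psi).$$

We must show that this is nonincreasing in $\phi$, that is, $h'\sin\phi\cos\phi\le2(1+h)$. Put

$$w=\frac{\sin(\phi+\beta)}{\sin\phi\cos\phi}=\frac{\cos\beta}{\cos\phi}+\frac{\sin\beta}{\sin\phi}\ge1+\frac{\sin\beta}{\sin\phi}.$$

Since $h\ge0$,

$$h'\sin\phi\cos\phi=\frac{u'\sin^2\beta-h\cos(\phi+\beta)}{w}\le\frac{u'\sin^2\beta}{w}+h .$$

So it suffices to show $u'\sin^2\beta\le2w$. If $\psi\le\beta$, then $w\ge3/2$. The sum formula gives $u'\le q^2$, so $u'\sin^2\beta\le\pi^2/4<3$. If $\psi>\beta$, the quotient formula gives $u'\le q/\sin\psi\le q/\sin\beta$, so $u'\sin^2\beta\le\pi/2<2$. ∎

## 4. Sparsified Matrix-Vector Products

Computing the moments directly takes about $cm$ products of $B$ or $B^T$ with a vector. We let each product read only about a $1/(cm)$ fraction of the nonzero entries of $B$. Write $N=\mathrm{nnz}(B)$ and $\nu=n+d_B$. We store $B$ both by rows and by columns, which takes time $O(N+\nu)$.

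**Lemma 4.1.** *Let $m\ge1$ and $0<\delta<1$. With probability at least $0.94$, Algorithm 2 below returns $(\delta,\mathrm{OPT})$-accurate moments. Its expected running time is*

$$O(N+\nu c^2m+c^3d_B)+(cm)^{O(m)}\delta^{-O(1)} .$$

We first deduce the main theorem from this lemma.

**Theorem 4.2.** *Let $A\in\mathbb R^{n\times d_A}$ have full column rank, and let $B\in\mathbb R^{n\times d_B}$, $1\le k<d_A\le d_B$ and $0<\epsilon\le1/2$. There is a randomized algorithm for which the following hold with probability at least $0.9$.*

1. *In time*
$$O\big(\mathrm{nnz}(B)+(n+d_B)d_A^2/\sqrt\epsilon+d_A^3d_B\big)+(d_A/\epsilon)^{O(1/\sqrt\epsilon)}$$
*it computes $Y\in\mathbb R^{d_A\times k}$ and $Z=AY$, where $Z$ has orthonormal columns, such that $\hat X=Y(Z^TB)$ satisfies*
$$\|A\hat X-B\|_2\le(1+\epsilon)\,\mathrm{OPT}.$$
*Writing out $Z^TB$ adds $O(k\,\mathrm{nnz}(B))$ to the time.*

2. *Alternatively, given $\rho\ge1$, adding $O(k^2(d_A+\rho)d_B/\epsilon)$ to the time bound yields an explicit $F\in\mathbb R^{k\times d_B}$ with $\|AYF-B\|_2\le(1+2\epsilon)\tau_\rho$.*

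*Proof.* Take $m=\lceil3/\sqrt\epsilon\rceil$ and $\eta=\epsilon/6$, so that $(1+2\eta)\alpha_m\le(1+\epsilon/3)^2\le1+\epsilon$. Run Algorithm 2 with $\delta=\eta/(240\Lambda^2)$, stopping it if it exceeds $100$ times the bound on its expected time. Pass the result to Algorithm 1, and set $Z=UW$ and $Y=A^+Z$. Lemmas 4.1 and 3.2 give part 1 with probability at least $0.93$.

For part 2, let $E=B-ZZ^TB$. Then $Z^TE=0$ and

$$\|E\|_F^2=\|R\|_F^2+\|\Pi C\|_F^2\le(\rho+4c)\tau_\rho^2 .$$

A CountSketch $T$ with $r$ rows can be applied in input sparsity time (Clarkson and Woodruff, 2017). For fixed $F_1,F_2$ it satisfies the standard bound

$$\mathbb E\|F_1^T(T^TT-I)F_2\|_F^2\le2\|F_1\|_F^2\|F_2\|_F^2/r .$$

Take $r=O(k(c+\rho)/\epsilon)$. By Markov's inequality, with probability $0.98$ we have $\|Z^TT^TTZ-I\|\le1/2$ and $\|Z^TT^TTE\|^2\le\epsilon\tau_\rho^2/4$. Then $F=(TZ)^+TB$ satisfies $\|F-Z^TB\|^2=\|(TZ)^+TE\|^2\le\epsilon\tau_\rho^2$. Hence

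$$\|ZF-B\|^2\le\|E\|^2+\epsilon\tau_\rho^2\le(1+2\epsilon)^2\tau_\rho^2 .$$

Computing $F$ takes time $O(N+nk+rkd_B)$. ∎

Two auxiliary lemmas are needed for Lemma 4.1. Sampling errors scale with the norm of the sampled matrix, and $\|B\|$ may be far larger than $\mathrm{OPT}$. The first lemma removes the large part of $B$ by ordinary leverage score sampling.

**Lemma 4.3.** *In expected time $O(N+\nu c^2+c^3d_B)$ one can compute $L\in\mathbb R^{c\times d_B}$ such that, with probability at least $0.99$, the matrix $G=B-UL$ satisfies $\|G\|\le3c\|R\|$.*

*Proof.* Let $U_i$ be row $i$ of $U$, and let $\pi_i=\min(1,\,1/c+400c\|U_i\|^2)$. Let $D$ be diagonal with independent entries, where $D_{ii}=1/\pi_i$ with probability $\pi_i$ and $D_{ii}=0$ otherwise. Then $\|D\|\le c$ and

$$\mathbb E\|U^TDU-I\|_F^2\le\sum_{i:\,\pi_i<1}\|U_i\|^4/\pi_i\le1/400 .$$

So $\|U^TDU-I\|\le1/2$ with probability $0.99$. In that event set $L=(U^TDU)^{-1}U^TDB$, and otherwise set $L=0$. In the first case $L-C=(U^TDU)^{-1}U^TDR$ has norm at most $2c\|R\|$, and $G=R-U(L-C)$. The sampled rows of $B$ contain at most $N/c+400c^2d_B$ nonzero entries in expectation, and each entry costs $O(c)$. ∎

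We never form $G$. The second lemma multiplies by it with an error that may be large in norm but is small in every fixed direction.

**Lemma 4.4.** *Let $G=B-UL$ and let $s,t\ge1$ be integers. There is a preprocessing step that takes time $O(N+\nu c)$ and succeeds with probability at least $0.98$. It provides a randomized map $f\mapsto G\circ f$ with expected time $O(N/s+\nu c)+(st)^{O(1)}$ per call. Every call satisfies*

$$\|G\circ f\|\le2s\|G\|\|f\|. \tag{8}$$

*If preprocessing succeeded, then for all fixed $f$ and $h$,*

$$\mathbb E\big(h^T(G\circ f-Gf)\big)^2\le\frac{2s}t\|G\|^2\|h\|^2\|f\|^2. \tag{9}$$

*The same holds for $G^T$.*

*Proof.* When we select more indices than exist, we take all of them. For an index set $\mathcal I$, let $D_{\mathcal I}$ be a random diagonal matrix with entries $1$ on $\mathcal I$. Its other diagonal entries are independent, and equal $s$ with probability $1/s$ and $0$ otherwise. Then $\mathbb ED_{\mathcal I}=I$, $\|D_{\mathcal I}\|\le s$, and

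$$\mathbb E\big(x^T(D_{\mathcal I}-I)y\big)^2\le s\|x\|^2\max_{i\notin\mathcal I}y_i^2. \tag{10}$$

*Preprocessing.* Let $\mathcal J$ index the $st$ columns of $B$ with the most nonzero entries. Every other column has at most $N/(st)$ nonzero entries. Call row $i$ *heavy* if $\|G_{i,\mathcal J}\|^2>\|G\|^2/t$. Since $\|G_{*,\mathcal J}\|_F^2\le st\|G\|^2$, at most $st^2$ rows are heavy.

Compute $z=G_{*,\mathcal J}\,g$ for one standard Gaussian vector $g$, and put $b=100st^2$. A heavy row has $|z_i|\le\|G_{i,\mathcal J}\|/b$ with probability at most $1/b$. By a union bound and Markov's inequality, with probability $0.98$ both of the following hold:

- every heavy row has $z_i^2>\|G\|^2/(tb^2)$;
- $\|z\|^2\le100st\|G\|^2$.

In that case at most $b^3$ coordinates exceed the first threshold. So the set $\mathcal K$ of the $b^3$ coordinates of $z$ of largest magnitude contains every heavy row. Store the nonzero entries of $B_{\mathcal K,\mathcal J}$.

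*A call.* Write $f=f'+f''$, with $f'$ supported on $\mathcal J$ and $f''$ supported outside $\mathcal J$. Let $\mathcal I$ index the $t$ entries of $f''$ of largest magnitude. Using fresh independent samples, return

$$G\circ f=D_{\mathcal K}\,Gf'+G\,D_{\mathcal I}f'' .$$

Bound (8) is immediate. For $i\notin\mathcal K$ we have $(Gf')_i^2\le\|G\|^2\|f\|^2/t$. For $i\notin\mathcal I$ we have $(f_i'')^2\le\|f\|^2/t$. The two errors are independent and centered, so two applications of (10) give (9).

Selection, sampling and the products with $UL$ take time $O(\nu c)$. The entries of $Bf'$ in $\mathcal K$ come from the stored block in time $(st)^{O(1)}$. The columns in $\mathcal I\setminus\mathcal J$ contain at most $N/s$ nonzero entries. The sampled rows and columns contain $O(N/s)$ nonzero entries in expectation. ∎

Let $P=I-UU^T$. Then $R=PG$, so

$$\Delta=G^TPG,\qquad C=L+U^TG .$$

Algorithm 2 evaluates $C\Delta^jC^T$ one column at a time from these identities.

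> **Algorithm 2.** MOMENTS$(A,B,m,\delta)$
>
> 1. Compute $U$, and compute $L$ by Lemma 4.3.
> 2. Replace $(U,L)$ by $(UO,O^TL)$, with $O$ orthogonal, so that $LL^T$ is diagonal. From now on, $C$ and the $M_j$ refer to this basis.
> 3. Preprocess $G$ and $G^T$ by Lemma 4.4, with $s=c(2m+2)$ and $t$ as in (12).
> 4. For $a=1,\dots,c$:
>    - set $f_0=L^Te_a+G^T\circ(Ue_a)$ and $g_0=G\circ f_0$;
>    - for $j=1,\dots,m$, set $f_j=G^T\circ(Pg_{j-1})$ and $g_j=G\circ f_j$;
>    - for $j=0,\dots,m$, let column $a$ of $\hat M_j$ be $Lf_j+U^Tg_j$.
> 5. Return $\tilde M_j=(\hat M_j+\hat M_j^T)/2$ for $j=0,\dots,m$.

*Proof of Lemma 4.1.* Condition on the outcome of steps 1–3 and assume that they succeeded, which has probability at least $0.95$. If $\mathrm{OPT}=0$, then $G=0$ and the output is exact. Otherwise put

$$\Gamma=3c\,\mathrm{OPT}\ge\|G\|,\qquad w_a=\|L^Te_a\|+\Gamma\ge\|C^Te_a\| .$$

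Fix a column $a$. By (8),

$$\|f_i\|\le(2s)^{2i+1}\Gamma^{2i}w_a,\qquad\|g_i\|\le(2s)^{2i+2}\Gamma^{2i+1}w_a. \tag{11}$$

Let $\xi_i$ and $\zeta_i$ be the errors of the calls that produce $f_i$ and $g_i$. Then

$$f_0=C^Te_a+\xi_0,\qquad f_i=\Delta f_{i-1}+G^TP\zeta_{i-1}+\xi_i,\qquad \hat M_je_a=Cf_j+U^T\zeta_j .$$

Unrolling the recurrence gives

$$(\hat M_j-M_j)_{ba}=\sum_{i=0}^je_b^TC\Delta^{j-i}\xi_i+\sum_{i=0}^{j-1}e_b^TC\Delta^{j-1-i}G^TP\zeta_i+e_b^TU^T\zeta_j .$$

Each of these $2j+2$ terms pairs a fixed vector with the error of one call. Apply (9) conditionally on the earlier calls, and use (11), $\|\Delta\|\le\Gamma^2$ and $\Gamma\le\min(w_a,w_b)$. Each term then has root mean square at most $\sqrt{2s/t}\,(2s)^{2m+1}\Gamma^{2j}w_aw_b$. So the whole entry has root mean square at most $\sigma\,\mathrm{OPT}^{2j}w_aw_b$, where

$$\sigma=(2m+2)\sqrt{2s/t}\,(2s)^{2m+1}(3c)^{2m}.$$

Let $\Omega=\operatorname{diag}(w_1,\dots,w_c)$. The sum $\sum_j\mathrm{OPT}^{-4j}\|\Omega^{-1}(\hat M_j-M_j)\Omega^{-1}\|_F^2$ has expectation at most $(m+1)c^2\sigma^2$. By Markov's inequality, with probability $0.99$,

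$$\pm(\tilde M_j-M_j)\preceq10c\sqrt{m+1}\;\sigma\,\mathrm{OPT}^{2j}\,\Omega^2\qquad\text{for all }j .$$

Since $LL^T$ is diagonal and $L=C-U^TG$,

$$\Omega^2\preceq2LL^T+2\Gamma^2I\preceq4M_0+6\Gamma^2I\preceq54c^2(M_0+\mathrm{OPT}^2I).$$

The output is therefore $(\delta,\mathrm{OPT})$-accurate if $t$ is the least integer for which

$$540\,c^3\sqrt{m+1}\;\sigma\le\delta. \tag{12}$$

This $t$ is $(cm)^{O(m)}/\delta^2$. Step 4 makes exactly $s$ calls, so its expected cost is $O(N+s\nu c)+(st)^{O(1)}$. Adding the cost of steps 1–3 gives the stated time. ∎

## 5. Independent Sketches

We turn to question (b). A *row sketching algorithm* knows $A$ and chooses a possibly random matrix $S$ without seeing $B$. It then receives $SB$ and outputs an explicit $X$ of rank at most $k$. Such a sketch can be maintained in one pass over updates to $B$. In this section we count rows rather than time. Unlike the sketch of GKW, ours depends on $A$, because $d_A$ of its rows are $U^T$.

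**Theorem 5.1.** *Let $m\ge1$, $0<\eta\le1/4$ and $\rho\ge1$. There is a row sketching algorithm with*

$$O\big(m\,(d_A/\eta^2)^{1/m}\rho^{1-1/m}\big)+2^{O(m)}d_A/\eta^2$$

*rows whose output satisfies $\|AX-B\|_2\le(1+2\eta)\alpha_m\tau_\rho$ with probability at least $0.9$.*

Taking $\rho=\mathrm{sr}(B)/\epsilon^2$, $\eta=\Theta(\epsilon)$ and $m=O(1/\sqrt\epsilon)$ gives the guarantee of GKW with $O_\epsilon(d_A+d_A^{1/m}\mathrm{sr}(B)^{1-1/m})$ rows. For $m=1$ the stable rank disappears: $O(d_A/\eta^2)$ rows give factor $(1+2\eta)\cdot2/\sqrt3$ on every input.

*Proof.* Let $S$ be an $r\times n$ matrix with independent $N(0,1/r)$ entries. We use two standard facts.

- **(G1)** Let $F_1,F_2$ be fixed with at most $c$ columns each, and let $r\ge c+u$ with $u\ge1$. With probability at least $1-e^{-u}$, we have $\|F_1^T(S^TS-I)F_2\|\le K\sqrt{(c+u)/r}\,\|F_1\|\|F_2\|$, where $K\ge1$ is an absolute constant (Cohen et al., 2016, Section 2).
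- **(G2)** For fixed $F$, we have $\|SF\|\le2\|F\|+\|F\|_F/\sqrt r$ with probability at least $1-e^{-r/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).

Let $\delta$ be as in Lemma 3.2, let $\tau=\tau_\rho$, and set

$$r_0=K^2m^2\,81^{m-1}(c+5m)/\delta^2=2^{O(m)}c/\eta^2,\qquad r=\big\lceil\max(r_0,\ r_0^{1/m}\rho^{1-1/m})\big\rceil .$$

The sketch consists of $C=U^TB$ and $S_1B,\dots,S_mB$, where the $S_i$ are independent copies of $S$. It has $c+mr$ rows. It determines $S_iR=S_iB-(S_iU)C$, and hence $\Delta_i=(S_iR)^T(S_iR)$. Let $\tilde M_j$ be the symmetric part of $C\Delta_j\cdots\Delta_1C^T$.

Let $V$ be an orthonormal basis for the row space of $C$. Put $F_0=V$ and $F_i=\Delta_iF_{i-1}$, so that $F_{i-1}$ is independent of $S_i$. Apply (G2) to $R$, and to $RF_{i-1}$, which has rank at most $c\le r$. This gives

$$\|F_i\|\le\|S_iR\|\,\|S_iRF_{i-1}\|\le b\tau^2\|F_{i-1}\|,\qquad b=9\max(1,\sqrt{\rho/r}).$$

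Next, apply (G1) with $u=5m$ to each term of the telescoping sum

$$V^TF_j-V^T\Delta^jV=\sum_{i=1}^j(R\Delta^{j-i}V)^T(S_i^TS_i-I)RF_{i-1}.$$

The norm of the sum is at most $Km\sqrt{(c+5m)/r}\;b^{m-1}\tau^{2j}$. This is at most $\delta\tau^{2j}$, because $r\ge r_0\max(1,\rho/r)^{m-1}$. The total failure probability is at most $m^2e^{-5m}+2me^{-r/2}<0.1$.

Since $C=CVV^T$, we obtain $\pm(\tilde M_j-M_j)\preceq\delta\tau^{2j}M_0$. Run Algorithm 1 and output $X=A^+UWW^TC$. Lemma 3.2 gives the error bound. ∎

Both the exponent $1-1/m$ and the thresholds $\alpha_m$ are exact.

**Theorem 5.2.** *Let $m\ge2$, $1\le\alpha<\alpha_{m-1}$ and $t=1-\alpha^2/\alpha_{m-1}^2$. Let $d_A\ge70k/t$ and let $d\ge2d_A$ be an integer. There are a matrix $A$ and a distribution on matrices $B$ with $\mathrm{sr}(B),\mathrm{sr}(R)\le md$ for which the following holds. Every row sketching algorithm that achieves $\|AX-B\|_2\le\alpha\,\mathrm{OPT}$ with probability at least $1/2$ uses*

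$$r=\Omega\big((tk)^{1/m}d^{1-1/m}\big)$$

*rows.*

Taking $k=\lfloor td_A/70\rfloor$ and $d=\lfloor\rho/m\rfloor$ shows that the two theorems match.

**Corollary 5.3.** *Fix $m\ge2$ and $\alpha\in(\alpha_m,\alpha_{m-1})$. Let $d_A$ be sufficiently large in terms of $\alpha$, and let $\rho\ge2md_A$. The number of rows needed for an $\alpha$-approximation, in the worst case over $k$ and over inputs with $\mathrm{sr}(R)\le\rho$, is $\Theta_\alpha(d_A^{1/m}\rho^{1-1/m})$.*

The lower bound uses the following lemma, which we prove last. A *frame* is a matrix with orthonormal columns, and $\mathrm I(\cdot\,;\cdot)$ is mutual information in nats.

**Lemma 5.4.** *Let $m\ge2$, $r\ge1$, $d\ge2c$ and $d\ge14r+4$. Let $O_1,\dots,O_m$ be Haar orthogonal $d\times d$ matrices and let $V_1,\dots,V_m$ be uniform $d\times r$ frames, all independent. Let $F$ consist of the first $c$ columns of $O_m\cdots O_1$, and let $\mathcal D=(V_i,O_iV_i)_{i\le m}$. Then*

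$$\mathrm I(F;\mathcal D)\le2c\,(2r)^m/(d/2)^{m-1}.$$

*Proof of Theorem 5.2.* **The instance.** Take $O_i$ and $F$ as in Lemma 5.4, and let $E=[e_1,\dots,e_c]\in\mathbb R^{d\times c}$. Independently draw Haar orthogonal $d\times d$ matrices $Q_1,\dots,Q_m$ and a uniform $k$-dimensional subspace $\mathcal V\subset\mathbb R^c$. Let $\Phi$ be $+1$ on $\mathcal V$ and $-1$ on $\mathcal V^\perp$. Define $B$ on $(\mathbb R^d)^{m+1}$ by

$$B(z_0,\dots,z_m)=\big(E^Tz_0+\Phi F^Tz_m,\ \ Q_1(z_0+O_1^Tz_1),\ \dots,\ Q_m(z_{m-1}+O_m^Tz_m)\big).$$

Let $A=U$ consist of the first $c$ coordinate vectors of the output space.

Substitute $z_i=O_i\cdots O_1y_i$. The first output block becomes $E^Ty_0+\Phi E^Ty_m$. Up to orthogonal maps, the other blocks become $y_{i-1}+y_i$.

Let $J$ be the $m\times(m+1)$ matrix with rows $e_{i-1}^T+e_i^T$, and let $J_\pm$ be $J$ with the extra row $e_0^T\pm e_m^T$. In an eigenbasis of $\Phi$, the matrix $B$ is a direct sum of $k$ copies of $J_+$, $c-k$ copies of $J_-$ and $d-c$ copies of $J$. The extra rows correspond to the span of $A$.

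The matrix $J_\pm$ is the identity plus a signed cyclic shift. Its singular values are $|1+\omega|$, where $\omega^{m+1}=\pm1$. Hence

$$\sqrt2\le\|J\|\le\|J_-\|=2\cos\frac{\pi}{2m+2}=\frac2{\alpha_{m-1}},\qquad\|J_+\|=2 .$$

We have $\|R\|_F^2=2md$ and $\|B\|_F^2=2md+2c$, so both stable ranks are at most $md$. If $W$ spans $\mathcal V$, it removes the extra row of every $J_+$. Thus $\mathrm{OPT}\le2/\alpha_{m-1}$.

**A good output is correlated with $\mathcal V$.** Let $W$ be a $c\times k$ frame whose span contains that of the output $X$. For a unit vector $v\in\mathcal V$, test the error on the unit vector with $y_0=\dots=y_m=Ev/\sqrt{m+1}$. This gives $\mathrm{cost}(W)^2\ge4-4\|W^Tv\|^2/(m+1)$. So success implies

$$\|W^Tv\|^2\ge t\qquad\text{for all unit }v\in\mathcal V. \tag{13}$$

Suppose for the moment that $W$ is independent of $\mathcal V$. Realize $\mathcal V$ as the span of a standard Gaussian matrix $G\in\mathbb R^{c\times k}$. Then (13) implies $\|W^TG\|_F^2\ge t\|G\|_F^2$. Since $k\le tc/70$, Chernoff bounds show that this has probability at most

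$$\Pr[\chi^2_{ck}\le ck/2]+\Pr[\chi^2_{k^2}\ge tck/2]\le e^{-ck/16}+2^{k^2/2}e^{-tck/8}\le2e^{-tck/16}. \tag{14}$$

**What the sketch reveals.** By averaging, we may fix the algorithm's randomness. We may also assume $d\ge14r+4$, since otherwise $r=\Omega(d)$ and we are done. Split $S=[S_0,S_1,\dots,S_m]$ according to the output blocks. For $i\ge1$, choose a $d\times r$ frame $K_i$ whose span contains the rows of $S_i$, and put $V_i=Q_i^TK_i$. These frames are distributed as in Lemma 5.4, and

$$S_iQ_i[\,I,\ O_i^T\,]=S_iK_i[\,V_i^T,\ (O_iV_i)^T\,].$$

So $SB$, and therefore $W$, is a function of $\mathcal D$ and $F\Phi$.

Compare the true law of $(\mathcal V,\mathcal D,F)$ with the product of its three marginals. Their Kullback–Leibler divergence is $\mathrm I(F;\mathcal D)$. Under the product law, $(\mathcal D,F\Phi)$ is independent of $\mathcal V$, so (14) bounds the probability of (13). Under the true law that probability is at least $1/2$. The data processing inequality and $tck\ge70$ give

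$$\mathrm I(F;\mathcal D)\ge\frac12\Big(\frac{tck}{16}-\ln2\Big)-\ln2\ge\frac{tck}{64}.$$

By Lemma 5.4, $(2r)^m\ge(tk/128)(d/2)^{m-1}$. ∎

*Proof of Lemma 5.4.* **One vector.** Consider the same experiment in a dimension $d'\ge7r+2$. Let $y=O_m\cdots O_1x$ for a fixed unit vector $x$. We show that

$$\mathrm I(y;\mathcal D)\le2\kappa,\qquad\text{where }\kappa=(2r)^m/(d'-1)^{m-1}. \tag{15}$$

We use standard facts about spherical harmonics (Dai and Xu, 2013, Chapter 1). The space $L^2$ of the uniform probability measure on the sphere is the orthogonal sum of the spaces $\mathcal H_\ell$ of harmonics of degree $\ell$. The orthogonal group acts irreducibly on $\mathcal H_\ell$, and we call this action $\pi_\ell$. With $(a)_\ell$ the rising factorial,

$$b_\ell:=\dim\mathcal H_\ell\ge(d'-1)_\ell/\ell!\,.$$

The reproducing kernel $Z_x\in\mathcal H_\ell$ satisfies $\|Z_x\|^2=b_\ell$ and $\pi_\ell(O)Z_x=Z_{Ox}$.

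Consider the subgroup that fixes an $r$-frame pointwise. Its invariant polynomials are the polynomials in the $r$ frame coordinates and $\|z\|^2$. Every homogeneous polynomial is uniquely a harmonic plus a multiple of $\|z\|^2$, and this splitting commutes with the group. So the invariant vectors in $\mathcal H_\ell$ form a space of dimension $a_\ell=(r)_\ell/\ell!$. Let $P_i$ be the orthogonal projection onto this space for the frame $V_i$.

Given $\mathcal D$, the $O_i$ are independent, and $O_i$ is uniform on a coset of the subgroup fixing $V_i$. Therefore

$$T_i:=\mathbb E[\pi_\ell(O_i)\mid\mathcal D]=\pi_\ell(O_i)P_i .$$

The $T_i$ are independent. The symmetric operator $\mathbb E\,T_i^TT_i=\mathbb EP_i$ commutes with the group and has trace $a_\ell$, so it equals $(a_\ell/b_\ell)I$.

The degree-$\ell$ component of the conditional law of $y$ is $\mathbb E[Z_y\mid\mathcal D]=T_m\cdots T_1Z_x$. Its expected squared norm is

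$$b_\ell(a_\ell/b_\ell)^m\le w_\ell:=\frac{(r)_\ell^m}{\ell!\,(d'-1)_\ell^{m-1}},\qquad\text{and}\qquad\frac{w_{\ell+1}}{w_\ell}=\frac{(r+\ell)^m}{(\ell+1)(d'-1+\ell)^{m-1}}.$$

For $\ell<r$ the ratio is at most $\kappa/(\ell+1)$. Hence $w_\ell\le\kappa^\ell/\ell!$ for $\ell\le r$. For $\ell\ge r$ the ratio is at most $(\ell+3r)/(\ell+d'-1)$, because $m\ge2$ and $(r+\ell)^2\le\ell(\ell+3r)$. This rearranges to

$$(d'-3r-2)w_\ell\le(\ell+d'-2)w_\ell-(\ell+d'-1)w_{\ell+1}.$$

Telescoping gives $\sum_{\ell\ge r}w_\ell\le\frac{d'+r-2}{d'-3r-2}w_r\le2w_r$. Altogether,

$$\sum_{\ell\ge0}w_\ell\le1+2(e^\kappa-1)\le e^{2\kappa}.$$

So the conditional law of $y$ almost surely has a density $\varphi\in L^2$, and $\mathbb E\int\varphi^2\le e^{2\kappa}$. The marginal law of $y$ is uniform. By Jensen's inequality, $\mathrm I(y;\mathcal D)=\mathbb E\int\varphi\ln\varphi\le\ln\mathbb E\int\varphi^2$. This proves (15).

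**All $c$ vectors.** Let $f_1,\dots,f_c$ be the columns of $F$. Fix $a$, and let $\mathcal T$ list the vectors $O_i\cdots O_1e_b$ for $i\le m$ and $b<a$. Whether we condition on $\mathcal T$ or only on $f_1,\dots,f_{a-1}$, the vector $f_a$ is uniform on the unit sphere orthogonal to $f_1,\dots,f_{a-1}$. Hence

$$\mathrm I(f_a;\mathcal D\mid f_1,\dots,f_{a-1})\le \mathrm I(f_a;\mathcal D,\mathcal T\mid f_1,\dots,f_{a-1})=\mathrm I(f_a;\mathcal D\mid\mathcal T).$$

Let $\mathcal E_i$ be the orthogonal complement of $\{O_i\cdots O_1e_b:b<a\}$. It has dimension $d'=d-a+1$. Given $\mathcal T$, the $O_i$ restrict to independent Haar isometries $\mathcal E_{i-1}\to\mathcal E_i$, and they are known on the complements.

Project $V_i$ onto $\mathcal E_{i-1}$ and orthonormalize. Almost surely this gives an $r$-frame $V_i'$, which is uniform in $\mathcal E_{i-1}$. Given $\mathcal T$, knowing $\mathcal D$ is equivalent to knowing $(V_i,O_iV_i')_{i\le m}$. Given also the $V_i'$, the $V_i$ are independent of the isometries. So $\mathrm I(f_a;\mathcal D\mid\mathcal T)$ equals the information in the one-vector experiment in dimension $d'$.

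Since $d'-1\ge d/2\ge7r+2$, bound (15) applies and gives at most $2(2r)^m/(d/2)^{m-1}$. Summing over $a$ by the chain rule proves the lemma. ∎

## References

C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2):687–717, 2014.

S. Chenakkod and M. Dereziński. Accelerating power method with fast sketching for stronger low-rank approximation. arXiv:2605.09755, 2026.

K. L. Clarkson and D. P. Woodruff. Low-rank approximation and regression in input sparsity time. *Journal of the ACM*, 63(6):54, 2017.

M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

C. Gupta, P. Kacham and D. P. Woodruff. Fast operator norm low rank approximation inside a subspace. Manuscript.

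N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

P. Kacham and D. P. Woodruff. Reduced-rank regression with operator norm error. In *COLT*, 2021. arXiv:2011.04564.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018. arXiv:1805.01626.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1991.

L.-H. Lim and J. Weare. Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra. *SIAM Review*, 59(3):547–587, 2017.

K. C. Sou and A. Rantzer. On generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436(7):2331–2341, 2012.
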